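# Regret Matching with Random Sampling: How Large Can the Sample Be?

Claude

*Autonomous unpublished manuscript*

**Abstract** Saran and Serrano studied regret matching by players who recall $m$ periods and sample $s$ of them. They showed that, for small $s/m$, the recurrent classes correspond to the minimal product sets closed under same-or-better replies (PCUSOBR sets). Their proof takes $m/s$ to exceed the number of action profiles. We determine how far this hypothesis can be relaxed. For $m\ge 16$, the characterization holds in all games without payoff ties if and only if $s<m+1-\sqrt m$. The same threshold is exact for two-player games, with ties allowed. With ties and three or more players, no condition on $m$ and $s$ alone is sufficient. If each player has at most $k$ actions, the ratio $m/s$ needed in the worst case is of order $k/\log k$ for each fixed number $N\ge3$ of players, and of order $k$ when the number of players is unrestricted.

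**Keywords** Regret matching · Finite memory · Random sampling · Closed sets under same or better replies · Graph pebbling

## 1 Introduction

We study the sampling version of regret matching introduced by Saran and Serrano [9]. Each player recalls $m$ periods, draws $s$ of them at random, and computes her regrets for the most recent action in her sample. She then plays either that action or one with positive regret.

For general games, the only complete description of long-run play proved in [9] concerns this process. Their Proposition 4.5 says that, when $s/m$ is small enough, the sets of profiles played in the recurrent classes are exactly the minimal PCUSOBR sets. The proof stores $s$ copies of every relevant profile and assumes $s|A|<m$, where $A$ is the set of action profiles. With $N$ players and $k$ actions each, this asks for $m/s>k^N$.

We show that the sample can be almost the whole memory. For $m\ge16$, the characterization holds in all games without payoff ties, and also in all two-player games, precisely when
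$$s<m+1-\sqrt m .$$
Neither the number of players nor the number of actions enters this condition. For example, let $m=100$. The bound in [9] allows $s\le6$ in a $4\times4$ game and allows no sample size in a $10\times10$ game. In fact every $s\le90$ works in all two-player games. At $s=91$, there is a $4\times4$ game in which play can cycle forever, although for $s\le90$ it converges almost surely to a strict Nash equilibrium.

The square root has a simple source. Let $d=m-s+1$. To keep an action available for repetition, a player has to use it once every $d$ periods. This leaves about $m/d$ traces in the memory, which may deter an opponent from switching. The opponent can leave only $d-1$ periods out of her sample. The threshold is where these two numbers meet.

The answer changes when there are ties and at least three players. The memory must then grow with the game, even if $s=1$. The worst-case ratio $m/s$ is of order $k/\log k$ for each fixed $N\ge3$, and of order $k$ when $N$ is unrestricted.

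### 1.1 Related Literature

Regret matching is due to Hart and Mas-Colell [1]. The closest work is [9], which supplies the process, the solution concept, and the observation that PCUSOBR sets are absorbing. We know of no earlier improvement of its sampling condition and of no lower bound for incomplete samples in this model.

Hypotheses that the sample be small go back to Young's adaptive play [12, 13]. Josephson [7] uses one to obtain convergence to minimal sets closed under better replies, and Hurkens [4] obtains convergence to minimal curb sets under a sufficiently long memory. Holdahl and van den Nouweland [2] show that any incomplete sampling suffices for adaptive play in $2\times2$ coordination games. These papers concern other learning rules. Zapechelnyuk [14] and Schneider and Vodrahalli [10] prove lower bounds on the regret of learners with bounded recall, whereas our bounds concern recurrent classes in self-play.

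Our $4\times4$ example modifies the game of Shapley [11], which appears in [9] as the Fashion Game. The order $k/\log k$ is obtained by reduction to the pebbling theorems of Hopcroft, Paul and Valiant [3] and Paul, Tarjan and Celoni [8]. These two theorems are not used for any other result.

### 1.2 Plan of the Paper

Section 2 sets out the process. Section 3 introduces the width of a game, on which the upper bounds rest. Section 4 states the results, and Section 5 explains the link with pebbling. The proofs are in Section 6.

## 2 Regret Matching with Random Sampling

Let $G$ be a game with $N\ge2$ players, finite action sets $A_i$ and payoffs $\pi_i$, and let $A=\prod_iA_i$. The game has *no ties* if $\pi_i(x,a_{-i})\ne\pi_i(x',a_{-i})$ for all $i$, all $a_{-i}$ and all $x\neq x'$. Generic games have no ties.

Fix integers $1\le s\le m$. A *state* lists the profiles of the last $m$ periods. The latest period has *age* 1 and the oldest has age $m$.

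Each player $i$ draws a sample of $s$ distinct periods from the state, and every such sample has positive probability. Her *reference period* is the latest one in her sample, and her *reference action* $x$ is the action she played in it. Her regret for $x'\neq x$ is
$$R_i(x')=\frac1s\sum_{\tau\text{ sampled}:\ a_i^\tau=x}\big[\pi_i(x',a^\tau_{-i})-\pi_i(x,a^\tau_{-i})\big].$$
She plays $x$ with positive probability, and she plays $x'$ with positive probability if and only if $R_i(x')>0$. The players sample and choose independently, by rules that do not depend on time.

This is the Markov chain of [9, Sect. 4.2]. Its recurrent classes depend only on which transitions are possible. For a recurrent class $\hat H$, let $A(\hat H)$ be the set of profiles that appear in its states. Throughout, we write
$$d=m-s+1 .$$
A sample omits $d-1$ periods, and the possible reference periods are those of age at most $d$. Notice that
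$$s<m+1-\sqrt m\iff m<d^2. \tag{1}$$

## 3 PCUSOBR Sets, Stocks, and Width

The same-or-better replies of player $i$ at the profile $a$ form the set
$$B_i(a)=\{a_i\}\cup\{x\in A_i:\pi_i(x,a_{-i})>\pi_i(a)\}.$$

**Definition 3.1** ([9]) A nonempty product set $P=\prod_iP_i\subseteq A$ is a *PCUSOBR set* if $B_i(a)\subseteq P_i$ for all $a\in P$ and all $i$. It is *minimal* if it contains no other PCUSOBR set.

A nonempty intersection of PCUSOBR sets is again one. Hence each profile $b$ lies in a smallest PCUSOBR set, denoted by $\langle b\rangle$.

**Definition 3.2** The pair $(m,s)$ is *adequate* for $G$ if the sets $A(\hat H)$, as $\hat H$ ranges over the recurrent classes, are exactly the minimal PCUSOBR sets of $G$.

In these terms, [9] proves that $(m,s)$ is adequate whenever $s|A|<m$. To improve on this, we count how many actions a player needs to have at hand at one time.

A *stock* is a nonempty product set $S=\prod_iS_i\subseteq A$. A *move* either discards an action from some $S_i$, leaving it nonempty, or adds to some $S_i$ an action in $B_i(a)$, where $a\in S$.

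**Definition 3.3** The *width* $w(G)$ is the least integer $p\ge3$ with the following property. For every $b\in A$ and $a\in\langle b\rangle$, some sequence of moves leads from $\{b\}$ to a stock containing $a$, with $|S_i|\le p$ for all $i$ throughout.

The width depends only on ordinal preferences. We also use one cardinal quantity. Let $\Delta$ and $\delta$ be the largest and smallest nonzero values of $|\pi_i(x,a_{-i})-\pi_i(a)|$, and put $\rho(G)=\Delta/\delta$. If there are no nonzero values, put $\rho(G)=0$.

## 4 Results

Our main result is the exact threshold.

**Proposition 4.1** *Let $N\ge2$, $m\ge16$ and $1\le s\le m$. The following are equivalent:*

(a) *$s<m+1-\sqrt m$.*

(b) *$(m,s)$ is adequate for every $N$-player game with no ties.*

(c) *$(m,s)$ is adequate for every two-player game.*

*The equivalence of* (a) *and* (b) *holds for all $m\ge9$.*

The necessity of (a) comes from the following game.

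**Example 4.2** Let $\Gamma_m$ be the game in Fig. 1. It has no ties.

| | $0$ | $1$ | $2$ | $*$ |
|---|---|---|---|---|
| $0$ | $3,\ 2$ | $2,\ 3$ | $-m,\ -m$ | $0,\ 1$ |
| $1$ | $-m,\ -m$ | $3,\ 2$ | $2,\ 3$ | $1,\ 1$ |
| $2$ | $2,\ 3$ | $-m,\ -m$ | $3,\ 2$ | $2,\ 1$ |
| $*$ | $1,\ 0$ | $1,\ 1$ | $1,\ 2$ | $3,\ 3$ |

**Fig. 1** The game $\Gamma_m$

A PCUSOBR set that includes $*$ for one player includes it for both. One that includes $*$ for neither must contain all of $\{0,1,2\}^2$, as one sees by following best replies. This is impossible, because $*$ is a better reply at $(0,2)$. So the only minimal PCUSOBR set consists of the strict Nash equilibrium $(*,*)$.

**Proposition 4.3** *Let $m\ge1$ and $s\ge m+1-\sqrt m$. In $\Gamma_m$, if the initial state consists of $m$ copies of $(0,0)$, then $*$ is never played. Hence $(m,s)$ is not adequate for $\Gamma_m$.*

Sufficiency combines a statement about the dynamics with a statement about the game alone.

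**Proposition 4.4** *Suppose that $m-s\ge w(G)$, and that either $s<m+1-\sqrt m$ or $m-s>\rho(G)$. Then $(m,s)$ is adequate for $G$.*

**Proposition 4.5** *Let $G$ have $N$ players, each with at most $k$ actions, where $k\ge3$.*

(a) *If $G$ has no ties, then $w(G)=3$.*

(b) *If $N=2$, then $w(G)\le4$.*

(c) *In all cases, $w(G)\le\min\{k,\ C_Nk/\log k\}$, where $C_N$ depends only on $N$.*

These propositions also apply to memories shorter than those in Proposition 4.1. They leave finitely many such pairs $(m,s)$ undecided for the two classes of games considered there.

### 4.1 A Fixed Game

The payoffs of $\Gamma_m$ depend on $m$. This cannot be avoided: in any one game, it is enough to omit a bounded number of periods, however long the memory is. Indeed, Propositions 4.4 and 4.5(c) give the following.

**Corollary 4.6** *Let each player in $G$ have at most $k$ actions, where $k\geq3$. If $m-s\ge k$ and $m-s>\rho(G)$, then $(m,s)$ is adequate for $G$.*

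### 4.2 Ties with Three or More Players

In the remaining games, a short memory can be inadequate for every sample size.

**Proposition 4.7** (a) *For each $N\ge3$ there is $c_N>0$ such that, for all large $k$, some $N$-player game with at most $k$ actions per player has no adequate pair $(m,s)$ with $m\le c_Nk/\log k$.*

(b) *For each $k\ge24$, some game with at most $k$ actions per player has no adequate pair $(m,s)$ with $m\le k/8-2$. The number of players depends on $k$.*

*In both cases the payoffs lie in $\{0,1,2,3\}$, and the only minimal PCUSOBR set consists of a strict Nash equilibrium.*

We can now say how small $s/m$ has to be in [9, Proposition 4.5]. Let $r(N,k)$ be the infimum of the numbers $r$ such that all pairs with $m/s\ge r$ are adequate for all $N$-player games with at most $k$ actions per player. The proof in [9] gives $r(N,k)\le k^N$.

**Corollary 4.8** *We have $r(2,k)\le5$ for all $k$. As $k\to\infty$,*
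$$r(N,k)=\Theta(k/\log k)\ \text{ for each fixed }N\ge3,\qquad \sup_N r(N,k)=\Theta(k).$$
*In games with no ties, $m/s\ge4$ is always sufficient.*

## 5 Connections with Graph Pebbling

Let $D$ be a finite directed acyclic graph with vertex set $V$. The *predecessors* of $v$ are the vertices with an arc to $v$. A *pebbling* starts with no pebbles on $D$. Each step either removes a pebble or puts one on a vertex whose predecessors all carry pebbles. The *price* of $v$ is the least $p$ such that $v$ can be pebbled with at most $p$ pebbles on the graph at any time.

We use two known results.

**(P1)** (Hopcroft, Paul and Valiant [3]) For each $q$ there is $C(q)$ such that, in a graph with at most $n$ vertices, $n\geq2$, and in-degree at most $q$, every vertex has price at most $C(q)\,n/\log n$.

**(P2)** (Paul, Tarjan and Celoni [8]) There is $c>0$ such that, for all large $n$, some graph with at most $n$ vertices and in-degree at most 2 has a vertex of price at least $c\,n/\log n$.

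Moves on stocks resemble pebbling steps, so (P1) bounds the width. For the lower bounds we turn a graph into a game.

**Example 5.1** Fix $D$ and a target vertex $v^*$. Call a cover $V=V_1\cup\dots\cup V_N$ *admissible* if, whenever $v\in V_i$, the predecessors of $v$ can be assigned to distinct players other than $i$, each predecessor $u$ going to a player $j$ with $u\in V_j$.

Given an admissible cover, let $A_i=V_i\cup\{0,1,*\}$, where $0,1,*$ are new symbols. Put $\chi(x)=1$ if $x=1$, and $\chi(x)=0$ otherwise. The *preferred digit* of player $i\ge2$ is $\chi(a_{i-1})$, and that of player 1 is $1-\chi(a_N)$. This part of the game is a ring of matching pennies in the manner of Jordan [6]. A player's payoff is

- 3 if she plays $*$ and some opponent plays $*$ or $v^*$;
- 2 if she plays her preferred digit;
- 1 if she plays a vertex all of whose predecessors are among her opponents' actions;
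- 0 otherwise.

**Proposition 5.2** *In Example 5.1, the only minimal PCUSOBR set consists of the strict Nash equilibrium $(*,\dots,*)$. If the price of $v^*$ exceeds $N(m+1)$ and the initial state contains only digits, then $*$ is never played, whatever $s$ is.*

For a fixed number of players we apply this to the graphs in (P2). For an unrestricted number we use the following graphs.

**Proposition 5.3** *For every integer $h\ge1$ there are a number $N$, a graph $D$, and an admissible cover with $|V_i|=2h+2$ for all $i$, such that some vertex has price at least $hN/4$.*

## 6 Proofs

*Proof of Proposition 4.3* By (1), $m\ge d^2$. Consider the cycle
$$c_0=(0,0),\ c_1=(0,1),\ c_2=(1,1),\ c_3=(1,2),\ c_4=(2,2),\ c_5=(2,0),$$
with indices modulo 6. Each action other than $*$ is used in exactly two of these profiles, and the two are consecutive.

Take the action shared by $c_{j-1}$ and $c_j$. If its owner replaces it by her action in $c_{j+1}$, she gains 1 at $c_j$ and loses $m+3$ at $c_{j-1}$. Every other replacement loses at both profiles. Hence, in a state made of profiles from the cycle:

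> (R) A player whose reference action is shared by $c_{j-1}$ and $c_j$ either repeats it or plays her action in $c_{j+1}$. If her sample contains $c_{j-1}$, she repeats it.

Say that a state made of profiles from the cycle is in *phase $j$* if both of the following hold:

(i) Each occurrence of a profile other than $c_j$ and $c_{j+1}$ is followed, later in the state, by at least $d$ occurrences of $c_j$.

(ii) Either every block of $d$ consecutive periods contains $c_j$, or the last $d$ profiles all equal $c_{j+1}$.

The initial state is in phase 0. It suffices to show that every successor of a state in some phase is again in some phase. Take a state in phase $j$. By (i), its last $d$ profiles lie in $\{c_j,c_{j+1}\}$.

*Case 1: $c_j$ occurs at least $d$ times.* Then every sample contains $c_j$. By (R), the player whose action is shared by $c_j$ and $c_{j+1}$ repeats it.

Consider the other player. If her reference period shows $c_j$, she plays her action in $c_j$ or in $c_{j+1}$. If it shows $c_{j+1}$, her reference action is shared by $c_{j+1}$ and $c_{j+2}$, and her sample contains $c_{j+1}$. She therefore repeats it.

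So the next profile is $c_j$ or $c_{j+1}$, and it is $c_{j+1}$ if the last $d$ profiles all were. Property (i) persists, because older periods are forgotten first. Property (ii) persists too. Its second alternative is preserved, as just noted. Under its first alternative, the only new block either contains $c_j$ or consists entirely of $c_{j+1}$.

*Case 2: $c_j$ occurs fewer than $d$ times.* By (i), the state contains only $c_j$ and $c_{j+1}$. Since $m\ge d^2$, it has $d$ disjoint blocks of length $d$, so the first alternative in (ii) fails. Thus the last $d$ profiles equal $c_{j+1}$.

It follows that each occurrence of $c_j$ is followed by at least $d$ occurrences of $c_{j+1}$. Every block of length $d$ also contains $c_{j+1}$, since $c_j$ occurs fewer than $d$ times. The state is therefore in phase $j+1$, and Case 1 applies with $j+1$ in place of $j$. □

*Proof of Proposition 4.4* Put $p=w(G)$, so that $3\le p\le d-1$. Fix a recurrent class $\hat H$.

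A player can repeat her action of any age $l\le d$, by sampling the ages $l,\dots,l+s-1$. Since the players act independently, any combination of individually possible choices has positive probability.

Say that a list $(c^1,\dots,c^d)$ of profiles *occurs* if some state of $\hat H$ ends with it. If the players keep repeating their actions of age $d$, they reach the $d$-periodic state that ends with this list. So that state also belongs to $\hat H$. We call $(c_i^1,\dots,c_i^d)$ *row $i$* of the list, and we call the set of its entries its *content*.

*Step 1. Suppose that a list occurs and that row $i$ has at most $d-1$ distinct entries. Then the list still occurs after row $i$ is replaced by any row with entries from its content.*

First, any position $l$ of row $i$ can be overwritten with the entry in any position $l'$. To do this, let everyone repeat the action of age $d$ for $d$ periods, with one exception. In the $l$th of these periods, player $i$ plays $c_i^{l'}$, which is among her last $d$ actions.

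That such overwritings generate every desired row is a form of a theorem of Howie [5]. Here is a direct argument. For each action in the desired row, mark one current copy and choose a destination where the desired row has that action. There are at most $d-1$ marks, so some position is always unmarked. A marked action can be copied, together with its mark, to any unmarked position. Bring the marks to their destinations one at a time, first moving aside any other mark that occupies the destination. Then fill the remaining positions by copying. This proves Step 1.

Call a stock $S$ *held* if $|S_j|\le p$ for all $j$ and some list with row contents $S_1,\dots,S_N$ occurs. By Step 1, if $S$ is held, then every list of $d$ profiles from $S$ occurs. In particular, every stock contained in $S$ is held, and $\hat H$ contains the constant state $(a,\dots,a)$ for each $a\in S$. Some stock is held, since the players can keep repeating the latest profile.

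*Step 2. Let $S$ be held, $a\in S$, $x\in B_i(a)\setminus S_i$ and $|S_i|<p$. If $|S_i|\ge2$, or if $|S_j|\le2$ for all $j$, then adding $x$ to $S_i$ gives a held stock.*

Suppose first that $|S_i|\ge2$. Choose a list with row contents $S_1,\dots,S_N$ and with $c^d=a$. Arrange row $i$ so that $a_i$ appears only in position $d$ and positions $2,\dots,d$ contain all of $S_i$. In the corresponding periodic state, let player $i$ sample the latest $s$ periods. Her reference action is $a_i$, and every sampled period in which she used it shows the profile $a$. Hence $R_i(x)>0$.

Suppose instead that $S_i=\{a_i\}$ and $|S_j|\le2$ for all $j$. Write $S_j=\{a_j,e_j\}$, allowing $e_j=a_j$, and choose the list $(e,a,\dots,a)$. In the periodic state, every period whose age is not a multiple of $d$ shows $a$.

- If $m<d^2$, then $\lfloor m/d\rfloor\le d-1=m-s$. Player $i$ can therefore draw a sample containing only $a$, which gives $R_i(x)>0$.
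- If $d-1>\rho(G)$, let her sample the latest $s$ periods. At most $s/d$ of them differ from $a$, so $R_i(x)\ge(1-1/d)\delta-\Delta/d>0$.

In each case, player $i$ can play $x$ while the others repeat their actions of age $d$. The last $d$ profiles then have the required row contents. This proves Step 2.

*Step 3. There is a profile $b$ such that every profile of $\langle b\rangle$ belongs to a held stock.*

Choose a held stock with as many players as possible having at least two actions. Let $J$ be the set of these players, and let $b$ be any profile in this stock.

Take any sequence of moves $S^0=\{b\},S^1,\dots$ in which no player has more than $p$ actions. We claim that each $S^t$ is contained in a held stock $\tilde S$ with $|\tilde S_j|\ge2$ for all $j\in J$. By the choice of $J$, such a stock has $|\tilde S_j|=1$ for $j\notin J$.

The claim holds for $t=0$. Suppose it holds for $t$, with stock $\tilde S$. The only moves that need attention add an action $x\in B_i(a)\setminus\tilde S_i$, where $a\in S^t$.

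If $i\notin J$, shrink $\tilde S$ to a stock that contains $a$ and has exactly two actions for each player in $J$. Step 2 then gives a held stock in which all players in $J\cup\{i\}$ have two actions. This contradicts the choice of $J$.

So $i\in J$. The move adds a new action to $S_i^t$, so $|S^t_i|<p$. Shrink $\tilde S_i$ to a superset of $S_i^t$ of size $\max\{2,|S_i^t|\}<p$, and add $x$ by Step 2. This proves the claim, and Step 3 follows from the definition of width.

*Step 4. Conclusion.*

As observed in [9], if $P$ is a PCUSOBR set, then the process never leaves the set of states $P^m$. The reason is that an action with positive regret is a better reply at some recalled profile.

By Step 3, $\hat H$ contains the constant state of every profile in $\langle b\rangle$. Thus, for every PCUSOBR set $P\subseteq\langle b\rangle$, the class $\hat H$ meets $P^m$, and so
$$\langle b\rangle\subseteq A(\hat H)\subseteq P .$$
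It follows that $A(\hat H)=\langle b\rangle$ and that this set is minimal.

Conversely, let $P$ be a minimal PCUSOBR set. Then $P^m$ contains a recurrent class. The profiles of that class form a PCUSOBR set inside $P$, which must be $P$ itself. □

*Proof of Proposition 4.5* Fix a profile $b$. Its actions will never be discarded.

(a) For $z\in A_i$, let $U_i(z)=\{x:\pi_i(x,b_{-i})\ge\pi_i(z,b_{-i})\}$. Since there are no ties, $U_i(z)=B_i(z,b_{-i})$.

Suppose that we have reached a stock $\prod_i\{b_i,z_i\}$ with $b_i\in U_i(z_i)$ for all $i$. Initially this holds with $z=b$. Put $U=\prod_iU_i(z_i)$. The stock contains each profile $(z_i,b_{-i})$, so any $a\in U$ can be obtained by adding at most one action per player. If $U$ is a PCUSOBR set, it contains $\langle b\rangle$, and we are done.

Otherwise, there are $a\in U$, a player $i$ and an action $x\in B_i(a)\setminus U_i(z_i)$. Obtain $a$, reduce $S_i$ to $\{b_i,a_i\}$, and add $x$. Then reduce $S_i$ to $\{b_i,x\}$ and each other $S_j$ to $\{b_j,z_j\}$. No player has had more than three actions.

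We are back in the same situation, with $x$ in place of $z_i$. Since $x$ is strictly worse than $z_i$ against $b_{-i}$, we have $U_i(x)\supsetneq U_i(z_i)$. The procedure therefore ends.

(b) If $b$ is a Nash equilibrium, then $\langle b\rangle=\{b\}$. Otherwise, name the players so that player 1 has a better reply at $b$. Let $i(t)=1$ for odd $t$ and $i(t)=2$ for even $t$.

Call a set $X$ of one player's actions *closed against* a set $Y$ of the opponent's actions if $X$ contains every action that is strictly better than some $x\in X$ against some $y\in Y$. Put $Z_t=\{b_{i(t)}\}$ for $t\le0$. For $t\ge1$, let $Z_t$ be the smallest set that contains $b_{i(t)}$ and is closed against $Z_{t-1}$. Each action in $Z_t$ is thus the end of a chain that starts at $b_{i(t)}$, in which every step is a strict improvement against some member of $Z_{t-1}$.

By induction, $Z_{t-2}\subseteq Z_t$. Also $Z_1\ne Z_{-1}$. Let $T\ge1$ be the first index with $Z_{T+1}=Z_{T-1}$. Then $Z_T$ and $Z_{T-1}$ are closed against each other, so they are the factors of a PCUSOBR set containing $\langle b\rangle$.

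For $1\le t\le T$, a *key of level $t$* is an element of $Z_t\setminus Z_{t-2}$. For $t\le0$, the key of level $t$ is $b_{i(t)}$.

Let $0\le t\le T$, and suppose that the stock consists of the actions of $b$ and of keys $z_t,z_{t-1}$ of levels $t$ and $t-1$. Keep these actions. Each player then has two spare places. We make three claims.

1. *Any action in $Z_r$, $r\le t-2$, can be obtained using one spare place per player.*

   We use induction on $r$, the case $r\le0$ being trivial. Let $r\ge1$ and $x'\in Z_r\setminus\{b_{i(r)}\}$. Then $x'$ is strictly better than some $x\in Z_r$ against some $y\in Z_{r-1}$. The key $z$ of player $i(r)$ has level at least $r+2$, so $z\notin Z_r$. Since $Z_r$ is closed against $Z_{r-1}$, the key $z$ is no better than $x$ against $y$. Hence $x'$ is strictly better than $z$ against $y$. Obtain $y$ by the induction hypothesis, clear the spare place of player $i(r)$, and add $x'$.

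2. *Any action in $Z_{t-1}$ can be obtained using two spare places of its owner and one of the opponent.*

   Follow a chain to the action, keeping the current member of the chain in one of the owner's places. At each step, obtain the required member of $Z_{t-2}$ by claim 1. Add the next member of the chain in the owner's second place, and clear the other spare places.

3. *Any action in $Z_t$ and any action in $Z_{t-1}$ can be obtained together, using two spare places per player.*

   Follow a chain to the action in $Z_t$ in the same way, now obtaining the required members of $Z_{t-1}$ by claim 2. Player $i(t)$ uses one place for the chain and one for claim 2, and her opponent uses two. Keep the end of the chain and apply claim 2 once more.

If $t<T$, then $Z_{t-1}$ is not closed against $Z_t$. So some pair from claim 3 has a better reply $z_{t+1}\in Z_{t+1}\setminus Z_{t-1}$. Obtain that pair, clear the other spare places, and add $z_{t+1}$. Then discard everything except $b$, $z_t$ and $z_{t+1}$.

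Starting from $t=0$, we reach $t=T$ in this way. Claim 3 then yields every profile of $\langle b\rangle$, with at most four actions per player throughout.

(c) Start from $\{b\}$ and add new actions until none can be added. The final stock is $\langle b\rangle$, which shows that $w(G)\le k$.

Now form a graph whose vertices are the actions in this final stock, treating the actions of different players as distinct. The predecessors of an added action are the $N$ actions of the profile used to add it. This graph is acyclic, has at most $Nk$ vertices, and has in-degree at most $N$.

Any pebbling of the graph can be carried out by moves on stocks that retain $b$. Given $a\in\langle b\rangle$, use (P1) to obtain $a_1,\dots,a_N$ in turn, keeping each once it is obtained. No player needs more than $2+C(N)Nk/\log(Nk)$ actions. □

*Proof of Proposition 4.1* Assume (a). Then $d>\sqrt m$, so $m-s\ge3$ if $m\ge9$, and $m-s\ge4$ if $m\ge16$. Propositions 4.4 and 4.5 give (b) and (c), respectively.

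If (a) fails, Proposition 4.3 shows that (c) fails. It also shows that (b) fails, after adding $N-2$ players with one action each. □

*Proof of Proposition 5.2* The profile $(*,\dots,*)$ is a strict Nash equilibrium. For the first statement, it therefore suffices to show that every PCUSOBR set $P$ contains it.

If some $P_i$ contains $*$ or $v^*$, then $*\in P_j$ for all $j\ne i$, and hence also $*\in P_i$.

Suppose that no $P_i$ contains either. Then the preferred digit is the unique best reply at every profile of $P$. Going twice around the ring of players shows that every $P_i$ contains both digits.

We now show, by induction along a topological order of $D$, that $v\in V_i$ implies $v\in P_i$. By admissibility and the induction hypothesis, some $a_{-i}\in P_{-i}$ includes all predecessors of $v$. Against it, $v$ pays 1 and one of the digits pays 0. So $v\in P_i$. In particular, $v^*$ belongs to some $P_i$, a contradiction.

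For the second statement, note that all payoffs are nonnegative. Hence an action that is played either appears in the current state or has a positive payoff against a recalled profile. This has two consequences. First, $*$ cannot be played until $v^*$ has been. Second, if a vertex is played and does not appear in the current state, then all its predecessors do.

Along any possible path of play, keep pebbles on the vertices that appear in the state. There are none initially, and at most $Nm$ in any state. Each transition is simulated by at most $N$ legal placements, followed by removals. If $v^*$ were ever played, its price would thus be at most $N(m+1)$. □

*Proof of Proposition 5.3* Put $K=2h+2$ and $N=4n$, where $n$ is a large multiple of $2^h$. Let $r_0=n/2^h$. The vertices are the pairs $(l,i)$ with $1\le l\le K$ and $1\le i\le N$. We call $l$ the *layer*, and we put $V_i=\{(l,i):1\le l\le K\}$.

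For each $l\ge2$, each $i$ and each $j\ne i$, give $(l,i)$ exactly one predecessor in $V_j$. Choose its layer at random, independently of all other choices. With probability $2/3$ take $l-1$, and otherwise take a uniform element of $\{1,\dots,l-1\}$. The graph is acyclic and the cover is admissible.

For large $n$, the following both hold with positive probability:

(E1) Every vertex in a layer $l\ge2$ has at least $2n$ predecessors in layer $l-1$.

(E2) Whenever $l<l'$, any $r_0$ vertices in layer $l'$ together have at least $2n$ predecessors in layer $l$.

Indeed, each of the counts in (E1) has mean at least $2(4n-1)/3$. By the Chernoff bound and a union bound, (E1) fails with probability tending to zero. If (E2) fails, there are $r_0$ vertices in one layer and $2n$ in a lower layer with no arc between them. This has probability at most
$$K^2\,4^N\Big(1-\frac1{3K}\Big)^{r_0(2n-1)},$$
which also tends to zero. Fix a graph satisfying (E1) and (E2).

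Consider a pebbling that reaches a vertex in layer $K$. We use nested time intervals, in the spirit of [8]. Call an interval *$(l,r)$-busy* if at least $r$ distinct vertices of a single layer above $l$ receive pebbles during it.

*Claim. Let $l\ge2$, and let $r$ be an integer with $r_0\le r\le n$. Every $(l,2r)$-busy interval contains an $(l-2,r)$-busy interval throughout which layers $l-1$ and $l$ together carry at least $n$ pebbles.*

Split the interval into two consecutive $(l,r)$-busy parts. If the two layers carry at least $n$ pebbles throughout the first part, take that part.

Otherwise they carry fewer than $n$ at some time $t_0$ in the first part. By (E2), at least $2n$ vertices of layer $l$ carry a pebble at some time in the second part. One of these must receive its pebble after $t_0$. By (E1), at that time $t_2$, layer $l-1$ carries at least $2n$ pebbles.

The number of pebbles on layer $l-1$ changes by at most one per step. Let $t_1$ be the last time between $t_0$ and $t_2$ at which it equals $n$. Throughout $[t_1,t_2]$ this layer carries at least $n$ pebbles, and at least $n\ge r$ of its vertices receive pebbles in that interval. This proves the claim.

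By (E1), the whole pebbling is $(2h,2n)$-busy. Apply the claim successively with
$$(l,r)=(2h,\,n),\ (2h-2,\,n/2),\ \dots,\ (2,\,n/2^{h-1}).$$
In the last interval, each of $h$ disjoint pairs of layers carries at least $n$ pebbles. So the pebbling uses at least $hn=hN/4$ pebbles. □

*Proof of Proposition 4.7* (a) Take the graph from (P2) with at most $k-3$ vertices, and let $v^*$ be a vertex of highest price. Put $V_i=V$ for all $i$. This cover is admissible, because the in-degree is at most $2\le N-1$. By Proposition 5.2, no pair is adequate for the game of Example 5.1 when
$$N(m+1)<\frac{c\,(k-3)}{\log(k-3)}.$$
For large $k$, this gives the statement with $c_N=c/(2N)$.

(b) Apply Proposition 5.3 with $h=\lfloor(k-5)/2\rfloor$. In the game of Example 5.1, each player then has $2h+5\le k$ actions. If $m\le k/8-2$, then $m+1<(k-6)/8\le h/4$, and Proposition 5.2 applies. □

*Proof of Corollary 4.8* Suppose that $m/s\ge w(G)+1$. Then $m-s\ge w(G)$ and $d\ge m/2+1>\sqrt m$. By Proposition 4.4, the pair is adequate. Proposition 4.5 now gives all the upper bounds. The lower bounds follow from Proposition 4.7 with $s=1$. □
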